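\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rinv}{r_{\mathrm{inv}}}

\begin{document}

\begin{frontmatter}

\title{Unequal endowments and the least amplification factor for strong altruism in Hamilton's model with biparental reproduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fontanari and Santos showed that biparental reproduction allows strong altruism to invade in Hamilton's model of temporary random groups of size $n$, but only if contributions are amplified by a factor $r>(n-1)(2n-3)$. We determine how far this requirement can be lowered when group members receive unequal, non-heritable endowments, of which cooperators contribute a fixed fraction. For infinitely many monoecious groups of size $n\ge3$, we prove that rare cooperators cannot invade, for any cost and any distribution of endowments, unless $r$ exceeds $2+(n-3)/(n^2-3n+3)$, which is never larger than $28/13$. The bound is sharp: above it there are a cost and a two-valued distribution for which cooperation takes over from every positive frequency. We also find the largest admissible cost and, below the bound, the exact limit on the initial frequency from which cooperation can be made to spread. In large groups these tend to $(r-2)/(3r-2)$ and $2-r$, respectively. For independent endowments with a power-law tail of exponent $1<\alpha<3$, the invasion threshold grows as $n^{\alpha-1}$. Under asexual reproduction, inequality has no effect.
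\end{abstract}

\end{frontmatter}

\section{Introduction}

Olson argued that a large group is unlikely to supply itself with a public good unless some member has a disproportionate stake in it \cite{Olson_1965}. The argument seems irrelevant to strong altruism, in which the good goes entirely to the companions of the contributor. In the random-group models of Hamilton \cite{Hamilton_1975} and Wilson \cite{Wilson_1975} such behavior is eliminated, however large the factor $r$ by which contributions are amplified. It can be rescued by keeping the groups together for several generations, which builds up assortment among altruists \cite{Fletcher_2004}.

Fontanari and Santos \cite{Fontanari_2024} found a way out that needs no assortment. They required each offspring in Hamilton's model to have two different parents from the same group, and showed that rare cooperators can then invade. The conditions are severe. In groups of size $n$, the cost of cooperation must satisfy $c<1/(2n-3)$ and the amplification factor must exceed $(n-1)(2n-3)$, which is $91$ for $n=8$ and $19503$ for $n=100$. They point to these high values themselves, and suggest enzyme production by replicators as a setting where such values may occur. In their model all individuals have the same baseline fitness. We ask how much of the severity is due to that assumption.

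Unequal resources are a familiar ingredient of public goods games. Frank \cite{Frank_2010} showed that well-endowed individuals are selected to contribute more than others, and Gavrilets and Fortunato \cite{Gavrilets_2014} showed that high-ranking individuals can carry the effort of a group in conflicts with other groups. For direct reciprocity, Hauser et al.\ \cite{Hauser_2019} found that extreme inequality prevents cooperation, and H\"ubner et al.\ \cite{Hubner_2024} studied which allocation of endowments is best for it. We take from this literature the idea of a dominant stakeholder, the convention that contributions are fractions of endowments, and the question of the optimal allocation. In our setting, however, behavior depends neither on rank nor on the behavior of others, and a contribution always lowers the payoff of the contributor.

Here we solve this optimization problem for the biparental model in the limit of infinitely many groups. Over all costs and all distributions of non-heritable endowments, the infimum of the amplification factors at which rare cooperators invade is
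\begin{equation}\label{rmin}
r_{\min}=\frac{(n-1)(2n-3)}{n^2-3n+3}=2+\frac{n-3}{n^2-3n+3}, \qquad n\ge3 .
\end{equation}
Thus the threshold of \cite{Fontanari_2024} can be lowered by any factor smaller than $n^2-3n+3$, and by no larger one. Since $2\le r_{\min}\le 28/13$, group size ceases to be an obstacle. The optimum is approached when one member holds nearly all the resources of her group. The form of the inequality matters: two equally rich members raise the threshold to about $8n^2$, which is asymptotically the worst case.

The paper proceeds as follows. Section \ref{sec:mod} adds endowments to the model. In Section \ref{sec:det} we derive the recurrence for the frequency of cooperators, construct the optimal distributions, and prove the matching bounds on the amplification factor, the cost and the initial frequency (Results \ref{res:1} and \ref{res:2}). Section \ref{sec:law} treats the worst case and fixed distributions in large groups (Results \ref{res:3} and \ref{res:4}). Section \ref{sec:disc} discusses the mechanism and its limitations. In \ref{app} we show that with separate sexes the optimal threshold for large groups is $4$ instead of $2$.

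\section{Model}\label{sec:mod}

A haploid population is divided into $G$ groups of $n\ge3$ individuals. Within a group, we set $\sigma_j=1$ if individual $j$ is a cooperator and $\sigma_j=0$ if she is a defector. Once the group is formed, its members receive positive endowments $\xi_1,\dots,\xi_n$, which may stand for the quality of the sites where they settle. The vector of endowments is drawn afresh for each group and generation, independently of the strategies. We call its distribution the \emph{endowment law}, and assume only that the total $T=\sum_j\xi_j$ has finite mean.

A cooperator gives up a fraction $c\in(0,1)$ of her endowment. This amount is multiplied by $r>1$ and shared equally among her $n-1$ companions. We use the abbreviations
\begin{equation}
N=n-1,\qquad b=\frac{r}{N},\qquad a=r-b-1=(N-1)b-1,
\end{equation}
and note that $-1<a<r-1$. In terms of the shares $z_j=\xi_j/T$, the fitness of individual $j$ is $Tf_j$ and the fitness of the group is $T\pi$, where
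\begin{equation}\label{f}
f_j=z_j(1-c\sigma_j)+bc\sum_{k\ne j}z_k\sigma_k,\qquad
\pi=\sum_j f_j=1+(r-1)c\sum_k z_k\sigma_k .
\end{equation}
All $f_j$ are positive. Cooperating lowers the fitness of $j$ by $c\xi_j$ whatever her companions do, so the altruism is strong in the sense of \cite{Fontanari_2024}.

The rest of the life cycle is that of \cite{Fontanari_2024}, whose model is the case $\xi_j\equiv1$. A group sends a Poisson number of offspring with mean $T\pi$ to a common pool, from which the next groups are sampled at random. Under asexual reproduction, the parent of each offspring is drawn from the group with probability proportional to fitness. Under sexual reproduction two parents are drawn in this way, one after the other, and the offspring inherits the strategy of each with probability $1/2$. The draws are made with replacement if self-mating is allowed, and without replacement if reproduction is biparental. Outside the appendix, individuals are monoecious, so any two of them can mate.

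\section{Deterministic limit}\label{sec:det}

For $G\to\infty$, the strategies in a group are independent and each equals $1$ with probability $q=q_t$, the frequency of cooperators in the pool. Since the output of a group is proportional to $T$, we use the weighted average
\begin{equation}
\langle X\rangle=\E[TX]/\E[T]
\end{equation}
over endowments and strategies. Under this average the strategies keep their distribution and remain independent of the shares.

Let $TW_j$ be the mean number of offspring that inherit their strategy from $j$, so that $\sum_jW_j=\pi$ and $q_{t+1}=\langle\sum_j\sigma_jW_j\rangle/\langle\pi\rangle$. In any term indexed by $j$, the superscripts $+$ and $-$ will mean that $\sigma_j$ is set to $1$ and to $0$, with everything else unchanged. By independence, $\langle(\sigma_j-q)W_j\rangle=q(1-q)\langle W_j^+-W_j^-\rangle$, and therefore
\begin{equation}\label{rec}
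q_{t+1}-q_t=\frac{c\,q_t(1-q_t)}{2[1+(r-1)cq_t]}\,S(q_t),\qquad
S(q)=\frac2c\Big\langle\sum_j(W_j^+-W_j^-)\Big\rangle .
\end{equation}
The function $S$ is a polynomial in $q$. The all-defectors fixed point is linearly stable if $S(0)<0$, and we say that cooperators \emph{invade} if $S(0)>0$. For $0<q_0<1$, the orbit increases to $1$ if $S>0$ on $[q_0,1]$ and decreases to $0$ if $S<0$ on $[0,q_0]$, because a monotone orbit converges to a fixed point.

\subsection{Asexual reproduction and self-mating}

In these modes each parent is $j$ with probability $f_j/\pi$, so $W_j=f_j$ and $S(q)=-2$. The recurrence is Hamilton's for every endowment law, and cooperation is lost from every $q_0<1$.

\subsection{Biparental sexual reproduction}

From now on reproduction is biparental. If $u$ is the first parent, then $j\ne u$ is the second with probability $P_{uj}=f_j/D_u$, where
\begin{equation}\label{D}
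D_u=\pi-f_u=1-z_u+rcz_u\sigma_u+ac\sum_{k\ne u}z_k\sigma_k .
\end{equation}
Hence
\begin{equation}\label{W}
2W_j=f_j+\sum_{u\ne j}f_uP_{uj}.
\end{equation}
When $j$ switches to cooperation, $f_j$ falls by $cz_j$, $f_u$ rises by $bcz_j$, and $D_u$ changes by $acz_j$. It follows that $P_{uj}^--P_{uj}^+=cz_j(1+aP_{uj}^-)/D_u^+$. Inserting this in Eq.\ (\ref{rec}) gives
\begin{equation}\label{S}
S(q)=-1+\langle B\rangle-\langle L\rangle,
\end{equation}
with
\begin{equation}\label{BL}
B=b\sum_j\sum_{u\ne j}z_jP_{uj}^+,\qquad
L=\sum_u\sum_{j\ne u}f_u^-\,\frac{z_j(1+aP_{uj}^-)}{D_u^+}.
\end{equation}
The term $B$ is the gain from making potential mates more fertile, and $L$ is the loss from being chosen less often as a mate. All summands are positive. From $f_u\le\pi\le r$, $1+aP_{uj}\le r$ and $D_u\ge(1-c)(1-z_u)$ we get the bounds
\begin{equation}\label{bounded}
0\le B\le r,\qquad 0\le L\le nr^2/(1-c),
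\end{equation}
which allow us to take limits inside the averages.

Let $p_{uj}=z_j/(1-z_u)$ be the share of $j$ among the potential mates of $u$. Then $\sum_{j\ne u}p_{uj}=1$, and $p_{uj}<1$ because $n\ge3$. With $s_{uj}=\sum_{k\ne u,j}p_{uk}\sigma_k$, we have
\begin{equation}\label{P0}
P_{uj}^-=\frac{p_{uj}+bcs_{uj}}{1+acs_{uj}},\qquad
\frac{z_j}{D_u^+}=\frac{p_{uj}}{1+ac(p_{uj}+s_{uj})}
\qquad\text{if }\sigma_u=0 .
\end{equation}
At $q=0$ all $s_{uj}$ vanish, and Eq.\ (\ref{BL}) becomes
\begin{equation}\label{BL0}
B=b(1-c)\sum_j\sum_{u\ne j}\frac{z_jp_{uj}}{1+acp_{uj}},\qquad
L=\sum_uz_u\sum_{j\ne u}\ell(p_{uj}),
\end{equation}
where
\begin{equation}\label{ell}
\ell(p)=\frac{p(1+ap)}{1+acp}=p+\frac{a(1-c)p^2}{1+acp}.
\end{equation}
For equal endowments, $S(0)>0$ reduces to $b[1-(2n-3)c]>2n-3-c$, which is the invasion condition of \cite{Fontanari_2024}.

\subsection{Groups with one rich member}\label{sec:rich}

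Fix the strategies and consider a sequence of shares along which $z_1\to1$ and $p_{1j}\to p_j$ for $j\ge2$. Only the terms with $j=1$ survive in $B$. Since $P_{u1}^+\to(1-c)/(1+ac)$, we have $B\to r(1-c)/(1+ac)$. The terms of $L$ are of four kinds.
\begin{enumerate}
\item[(a)] If $u\ne1$ and $j\ne1$, the term vanishes in the limit, because $z_j\to0$ while $D_u^+$ stays away from zero.
\item[(b)] If $u\ne1$ and $j=1$, it vanishes because $f_u^-\to0$.
\item[(c)] If $u=1$ and $\sigma_1=1$, it vanishes because $z_j\to0$ and $D_1^+\to rc$.
\item[(d)] If $u=1$ and $\sigma_1=0$, then $f_1^-\to1$ and Eq.\ (\ref{P0}) applies.
\end{enumerate}
There are finitely many strategy profiles, so the average of $-1+B-L$ over the strategies converges, uniformly in $q$, to
\begin{equation}\label{Slim}
\frac{r(1-c)}{1+ac}-1-(1-q)\,\E\sum_{j\ge2}\frac{p_j(1+aP_{1j}^-)}{1+ac(p_j+s_{1j})},
\end{equation}
where $P^-_{1j}$ and $s_{1j}$ are evaluated at $p_{1j}=p_j$. We realize two cases of this limit with independent and identically distributed (i.i.d.) endowments.

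In the \emph{two-class law}, each endowment equals $\epsilon^{-2}$ with probability $\epsilon$ and equals $1$ otherwise. The weight in $\langle\cdot\rangle$ of the groups with exactly one rich member is at least $(1-\epsilon)^N/(1+\epsilon)$, which tends to $1$ as $\epsilon\to0$. By Eq.\ (\ref{bounded}) the other groups can be neglected, so $S(q)$ converges uniformly to (\ref{Slim}) with $p_j=1/N$. Using $N+a=(N-1)(1+b)$, this limit is
\begin{equation}\label{SI}
S_{\mathrm I}(q)=\frac{r(1-c)}{1+ac}-1-(1-q)\sum_{k=0}^{n-2}\binom{n-2}{k}q^k(1-q)^{n-2-k}\lambda_k,
\end{equation}
where
\begin{equation}
\lambda_k=\frac{N(1+b)(N-1+ack)}{(N+ack)(N+ac+ack)},\qquad \lambda_0=\frac{N+a}{N+ac}.
\end{equation}
After clearing denominators, the inequality $\lambda_k\le\lambda_0$ reads
\[
ack\,\big[(N-1)(N+ack)-(N+ac)\big]\ge0,
\]
which holds for all integers $k\ge0$ if $a\ge0$. Consequently
\begin{equation}\label{Sstar}
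S_{\mathrm I}(q)\ \ge\ S^*:=\frac{r(1-c)}{1+ac}-1-\frac{N+a}{N+ac}
\qquad\text{for all }q\in[0,1]\text{, if }a\ge0 .
\end{equation}

In the \emph{ladder law}, each endowment is uniformly distributed on the set $\{m,m^2,\dots,m^m\}$. Given $\xi_1$, the probability that some two members have equal endowments is at most $\binom n2/m$. By symmetry, this also bounds the weight of such groups in $\langle\cdot\rangle$. In all other groups, consecutive endowments in decreasing order differ by a factor of at least $m$. As $m\to\infty$, therefore, $S(q)$ converges uniformly to (\ref{Slim}) with $p_2=1$, that is, to
\begin{equation}\label{SII}
S_{\mathrm{II}}(q)=\frac{r(1-c)}{1+ac}-1-(1-q)\frac{1+a}{1+ac}.
\end{equation}

\subsection{Invasion by rare cooperators}

We now show that no endowment law allows invasion where the two-class laws do not. The function $p/(1+acp)$ is increasing on $[0,1]$, so Eq.\ (\ref{BL0}) gives $B<r(1-c)/(1+ac)$ at $q=0$, for all shares.

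If $a>0$, then $\ell$ is convex, and Jensen's inequality gives
\[
L\ge N\ell(1/N)=\frac{N+a}{N+ac}.
\]
Hence $S(0)<S^*$ for every law.

If $a\le0$, then $\ell(p)/p$ is nonincreasing, so both $L$ and $N\ell(1/N)$ are at least $\ell(1)$. Both $S(0)$ and $S^*$ are then at most
\[
\frac{r(1-c)}{1+ac}-1-\frac{1+a}{1+ac}=\frac{b-1-(r+a)c}{1+ac},
\]
which is negative because $a\le0$ implies $b\le1$.

Thus $S^*\le0$ always implies $S(0)<0$. If instead $S^*>0$, then $a>0$, and Eq.\ (\ref{Sstar}) shows that the two-class law with small $\epsilon$ has $S>0$ on the whole of $[0,1]$.

It remains to describe the region $S^*>0$. For $a>0$, the sign of $S^*$ is that of the concave quadratic
\begin{align}
Q(c)&=(1+ac)(N+ac)S^*\nonumber\\
&=(rN-2N-a)+[a(b-2N)-rN]\,c-a(r+a)\,c^2 .\label{Q}
\end{align}
We have $Q(1)<0$ and $Q(0)=(r-r_{\min})(N^2-N+1)/N$. If $r>r_{\min}$, then $r>2$ and so $a>0$, and $Q$ is positive precisely up to its unique root $c_{\max}$ in $(0,1)$. If $r\le r_{\min}$ and $a>0$, then $b<2N$, so the coefficients of $c$ and $c^2$ are negative and $Q<0$ on $(0,1)$. We have proved the following.

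\begin{result}\label{res:1}
Let $n\ge3$, $r>1$ and $0<c<1$. If $r>r_{\min}$ and $c<c_{\max}$, then there are i.i.d.\ endowments, taking two values, for which $q_t\to1$ from every $q_0>0$. For all other pairs $(r,c)$, the all-defectors fixed point is linearly stable under every endowment law.
\end{result}

For fixed $r>2$ and $n\to\infty$ we have $S^*\to r(1-c)/[1+(r-1)c]-2$, and so
\begin{equation}
c_{\max}\to\frac{r-2}{3r-2}.
\end{equation}
The admissible cost therefore no longer vanishes in large groups. For example, $r=4$ and $c=1/8$ are admissible for every $n\ge3$. Indeed, here $0<a<3$ and $a/N\le9/16$, so that $S^*\ge 28/11-2-(7/8)(9/16)>0$.

\subsection{The smallest initial frequency}

For $1<r\le r_{\min}$ rare cooperators cannot invade, but common ones may still take over. Define
\begin{equation}\label{qmin}
\kappa=1+\min(a,a/N),\qquad q_{\min}=1-\frac{r-1}{\kappa}.
\end{equation}
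The difference $\kappa-(r-1)$ equals $1-b$ if $a\le0$ and $-Q(0)/N$ if $a>0$. Hence $0\le q_{\min}<1$.

As $c\to0$, Eqs.\ (\ref{SI}) and (\ref{SII}) converge, uniformly in $q$, to $r-1-(1-q)(1+a/N)$ and $r-1-(1-q)(1+a)$, respectively. The larger of these is $\kappa(q-q_{\min})$. Given $q_0>q_{\min}$, we can therefore make $S$ positive on $[q_0,1]$. We first take $c$ small, and then use the two-class law with small $\epsilon$ if $a\ge0$, or the ladder law with large $m$ if $a<0$.

Conversely, let $q\le q_{\min}$, which means that
\begin{equation}\label{hyp}
r-(1-q)\kappa\le1 .
\end{equation}
We show that $S(q)<0$ for every law and every cost. In $L$ we keep only the terms with $\sigma_u=0$, an event of probability $1-q$. For these terms $f_u^-\ge z_u$ and Eq.\ (\ref{P0}) applies.

Suppose first that $a\le0$. The retained terms satisfy $z_j/D_u^+\ge p_{uj}$ and $1+aP_{uj}^-\ge1+a=\kappa$, so $\langle L\rangle\ge(1-q)\kappa$. Also $B<r$, because $P_{uj}^+<1$. Equations (\ref{S}) and (\ref{hyp}) give $S(q)<0$.

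Suppose now that $a>0$. The assumption $r\le r_{\min}$ is equivalent to $a\le N(N-2)/(N^2-N+1)$, so that $a<1$ and $n\ge4$. To bound $B$, put $y=\sum_{i\ne j}z_i\sigma_i$, so that $f_j^+=(1-c)z_j+bcy$. Of the $n-2$ individuals other than $u$ and $j$, all benefit from the contribution of $j$, and at least $n-3\ge1$ benefit from that of any other cooperator. Therefore
\[
D_u^+-f_j^+=\sum_{k\ne u,j}f_k^+>(n-2)bcz_j+bcy\ge acf_j^+ ,
\]
where the last step uses $a<(n-2)b$ and $ac<1$. Hence $P_{uj}^+<1/(1+ac)$ and
\begin{equation}\label{Bq}
B<\frac r{1+ac}.
\end{equation}

To bound $L$, fix the shares and an index $u$ with $\sigma_u=0$, and let $\E$ denote the average over the other strategies. Since $b\ge a/N$, Eq.\ (\ref{P0}) gives
\[
\E P_{uj}^--\frac1N\ge\Big(p_{uj}-\frac1N\Big)w_j,\qquad w_j=\E\frac1{1+acs_{uj}} .
\]
The sums $s_{ui}$ and $s_{uj}$ differ only in that the first contains $p_{uj}\sigma_j$ where the second contains $p_{ui}\sigma_i$. Thus $p_{ui}\le p_{uj}$ implies $w_i\le w_j$. The numbers $p_{uj}w_j$ are then ordered in the same way as the numbers $p_{uj}-1/N$, whose sum is zero. By Chebyshev's sum inequality,
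\[
\sum_{j\ne u}p_{uj}\E P_{uj}^--\frac1N\ge\sum_{j\ne u}\Big(p_{uj}-\frac1N\Big)p_{uj}w_j\ge0 .
\]
Together with $z_j/D_u^+\ge p_{uj}/(1+ac)$, this yields
\begin{equation}\label{Lq}
\langle L\rangle\ge\frac{(1-q)(1+a/N)}{1+ac}=\frac{(1-q)\kappa}{1+ac}.
\end{equation}
From (\ref{hyp}), (\ref{Bq}) and (\ref{Lq}) we obtain $S(q)<-1+1/(1+ac)<0$. This completes the proof of our second result.

\begin{result}\label{res:2}
Let $n\ge3$ and $1<r\le r_{\min}$. If $q_0\le q_{\min}$, then $q_t\to0$ for every cost $c\in(0,1)$ and every endowment law. If $q_0>q_{\min}$, then there are a cost and i.i.d.\ endowments, taking finitely many values, for which $q_t\to1$.
\end{result}

In particular, for every $r>1$ and every $n\ge3$, the all-cooperators fixed point is attracting for a suitable cost and law. For fixed $r\in(1,2]$ and $n\to\infty$ we have $\kappa\to1$, and so $q_{\min}\to2-r$.

\section{Thresholds for a given endowment law}\label{sec:law}

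For a given law, let $\rinv$ be the infimum of the values of $r$ at which cooperators invade for some cost. Equal endowments have $\rinv=(n-1)(2n-3)$. From Eqs.\ (\ref{BL0}) and (\ref{ell}), and $a+b=r-1$, we obtain
\begin{equation}\label{S0}
S(0)=-2+(1-c)\Big\langle\sum_j\sum_{u\ne j}\big[b-(r-1)z_u\big]\frac{p_{uj}^2}{1+acp_{uj}}\Big\rangle .
\end{equation}

\subsection{The worst case}

Take $r=8n^2$ and $c=1/(4n)$. Let $j$ be the only cooperator in her group, and put $v_k=f_k/\pi$. Then
\[
v_j=\frac{(1-c)z_j}{1+(r-1)cz_j}<\frac1{rc}=\frac1{2n},
\]
and Jensen's inequality gives
\[
\sum_{u\ne j}\frac{v_u}{1-v_u}\ge\frac{N(1-v_j)}{N-1+v_j}=1+\frac{1-nv_j}{N-1+v_j}>1+\frac1{2N}.
\]
By Eq.\ (\ref{W}), $2\sum_jW_j^+>(1-c)[2+1/(2N)]>2$, whereas $\sum_jW_j^-=1$. Cooperators therefore invade under every law.

The constant $8$ cannot be reduced. Let $n\ge7$, give endowment $1$ to two members of each group and endowment $\delta$ to the others, and put $A=(n-3)b-1$. There is no invasion for $r\le2$, by Result \ref{res:1}. In the range $2/N\le b\le8(n-4)$ we have $(b+1)^2<8A$, since this inequality holds at both ends and $(b+1)^2-8A$ is convex in $b$. As $\delta\to0$, Eq.\ (\ref{S0}) converges, uniformly for $b$ in this range and $c\in(0,1)$, to
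\[
-2+(1-c)\left[\frac{b+1}{2+ac}-\frac{A}{(1+ac)(2+ac)}\right]\le-2+\frac{(b+1)^2}{4A}<0 .
\]
Here we bounded the bracket by the maximum over $x$ of $(b+1)x-Ax^2$. For small $\delta$, then, there is no invasion anywhere in this range.

\begin{result}\label{res:3}
For $n\ge3$, every endowment law has $r_{\min}\le\rinv\le8n^2$, and the infimum of $\rinv$ over all laws is $r_{\min}$. For $n\ge7$, groups with two equally rich members and sufficiently poor companions have $\rinv\ge8(n-1)(n-4)$.
\end{result}

\subsection{Moderate inequality}

We next bound $\rinv$ in terms of the moments $M_k=\langle\sum_jz_j^k\rangle$. Suppose that cooperators invade. Then $r>2$ and $a>0$, and the bracket in Eq.\ (\ref{S0}) changes sign at $z_u=\zeta:=b/(r-1)<2/N$. The factor that multiplies it,
\[
\frac{p_{uj}^2}{1+acp_{uj}}=\frac{z_j^2}{(1-z_u)(1-z_u+acz_j)},
\]
increases with $z_u$ at fixed $z_j$. Replacing $z_u$ by $\zeta$ in this factor can thus only increase each term. Since $\sum_{u\ne j}[b-(r-1)z_u]=1+(r-1)z_j>0$, we find that $S(0)\le-2+[M_2+(r-1)M_3]/(1-\zeta)^2$. Hence
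\begin{equation}\label{low}
\rinv\ge\frac{2(1-2/N)^2-M_2}{M_3}.
\end{equation}
If no share ever exceeds $\bar z$, then $M_k\le\bar z^{\,k-1}$. A bounded threshold in large groups therefore requires that some individuals hold a nonvanishing share of the resources of their group.

For an upper bound, let $c\to0$ in Eq.\ (\ref{BL}) and put $H_u=\sum_{j\ne u}p_{uj}^2$. By dominated convergence, uniformly in $q$,
\begin{equation}\label{weak}
S(q)\to-2+h+r\theta,\qquad h=\Big\langle\sum_uz_uH_u\Big\rangle,\qquad
\theta=\Big\langle\sum_u\Big(\frac1N-z_u\Big)H_u\Big\rangle .
\end{equation}
If $\theta>0$ and $r>(2-h)/\theta$, then for small costs cooperation takes over from every $q_0>0$. In particular,
\begin{equation}\label{up}
\rinv\le2/\theta\qquad\text{if }\theta>0 .
\end{equation}

For example, let one member hold a share $z$ and let the others divide the rest equally. As $n\to\infty$ we have $\theta\to z^3$ and $h\to z^2(1-z)$. For $z=1/2$, any $r>15$ then suffices in all sufficiently large groups. For $z=1/2$ and $n=8$ we have $\theta=55/338-5/98$ and $h=55/338+1/14$, so $r=16$ suffices, against $r>91$ with equal endowments.

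\subsection{Large groups with independent endowments}

Finally, let the endowments be i.i.d.\ copies of a variable $\xi$ whose distribution does not depend on $n$, with $\E\xi=1$. Write $T'=T-\xi_1$. By symmetry,
\[
M_3=\E\,\psi(T'),\qquad\psi(t)=\E\frac{\xi^3}{(\xi+t)^2}.
\]
The function $\psi$ is decreasing and at most $1$. For $0<\eta<1$ it follows that
\begin{equation}\label{sand}
\psi\big((1+\eta)n\big)\Pr[T'\le(1+\eta)n]\le M_3\le\psi\big((1-\eta)n\big)+\Pr[T'<(1-\eta)n].
\end{equation}
The first probability tends to $1$ by the law of large numbers. The second is exponentially small in $n$, by Chernoff's bound for nonnegative summands. Moreover, $M_2=\E[\xi_1^2/T]\to0$ by dominated convergence, so Eq.\ (\ref{low}) gives
\begin{equation}\label{low2}
\rinv\ge[2+o(1)]/M_3 .
\end{equation}
If $\E\xi^3<\infty$, then $\psi(t)\le\E\xi^3/t^2$, and so $M_3\le[1+o(1)]\,\E\xi^3/n^2$.

Suppose instead that $\Pr[\xi>x]\sim Cx^{-\alpha}$ as $x\to\infty$, with $C>0$ and $1<\alpha<3$. The function $g(x)=x^3/(1+x)^2$ satisfies $0\le g'(x)\le\min(1,3x^2)$, and $x^\alpha\Pr[\xi>x]$ is bounded. Dominated convergence gives
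\[
\psi(t)=t\int_0^\infty g'(x)\Pr[\xi>tx]\,dx\sim Ct^{1-\alpha}\int_0^\infty g'(x)x^{-\alpha}dx .
\]
Integration by parts turns the last integral into $\alpha\int_0^\infty x^{2-\alpha}(1+x)^{-2}dx$. By Eq.\ (\ref{sand}), therefore,
\begin{equation}\label{M3}
M_3\sim C\alpha\,\Gamma(3-\alpha)\Gamma(\alpha-1)\,n^{1-\alpha}.
\end{equation}

It remains to match the bounds (\ref{up}) and (\ref{low2}). We use the identity
\[
\sum_u\Big(\frac1N-z_u\Big)(1-z_u)^2H_u=\sum_jz_j^2\sum_{u\ne j}\Big(\frac1N-z_u\Big)=\sum_jz_j^3 .
\]
Together with $0\le1-(1-z_u)^2\le2z_u$, it implies
\begin{equation}
\theta\ge M_3-2\Big\langle\sum_uz_u^2H_u\Big\rangle=M_3-2\,\E\Big[\frac{\xi_1^2}{T}H_1\Big].
\end{equation}
Choose $\beta$ with $(\alpha+1)/2<\beta<\min(\alpha,2)$, so that $\E\xi^\beta<\infty$. On the event $T'\ge n/2$ we have $\xi_1^2/T\le\xi_1(2\xi_1/n)^{\beta-1}$ and $H_1\le\sum_{j\ge2}(2\xi_j/n)^\beta$. Off this event we use $\xi_1^2H_1/T\le\xi_1$. By independence,
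\[
\E\Big[\frac{\xi_1^2}{T}H_1\Big]\le n\Big(\frac2n\Big)^{2\beta-1}(\E\xi^\beta)^2+\Pr[T'<n/2]=O(n^{2-2\beta})=o(n^{1-\alpha}).
\]
Hence $\theta\ge[1-o(1)]M_3$, and the two bounds agree to leading order.

\begin{result}\label{res:4}
Let the endowments be i.i.d.\ with a fixed distribution of mean $1$, and let $n\to\infty$. If $\E\xi^3<\infty$, then $[2+o(1)]\,n^2/\E\xi^3\le\rinv\le8n^2$. If $\Pr[\xi>x]\sim Cx^{-\alpha}$ with $C>0$ and $1<\alpha<3$, then
\begin{equation}
\rinv\sim\frac{2\,n^{\alpha-1}}{C\alpha\,\Gamma(3-\alpha)\Gamma(\alpha-1)} .
\end{equation}
\end{result}

\section{Discussion}\label{sec:disc}

Biparental reproduction and inequality achieve together what neither achieves alone. Inequality leaves Hamilton's asexual recurrence unchanged, and biparental reproduction among equals needs $r$ of order $n^2$ for invasion \cite{Fontanari_2024}. With both, any $r>28/13$ is enough for groups of any size, given a suitable cost and endowment law. For comparison, in the asexual model in which a contributor receives an equal part of her own amplified contribution, cooperation requires $r>n$ \cite{Fontanari_2024}. By Result \ref{res:4}, power-law endowments with $1<\alpha<2$ let strong altruism invade large groups far below that value.

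The number $2$ has a simple reading. A member who holds almost all the resources is a parent of almost every offspring, so half of the output of the group is credited to her. A small contribution $c$ raises that output by $(r-1)c$, and she gains $(r-1)c/2$. The other half is contested by her poor companions. In a large group, cooperating costs each of them a fraction $c$ of her part, which adds up to $c/2$ over all poor positions. A rare strategy is tried out in every position, so it spreads when $r-1>1$. If the rich member is herself a cooperator, her gifts swamp the endowments of the poor, and their contributions cost them almost nothing. The loss is then incurred with probability $1-q$ only, which gives the condition $r+q>2$ that follows from Result \ref{res:2} in large groups.

This is Olson's dominant stakeholder \cite{Olson_1965}, with the stake supplied by the mating system. As in \cite{Fontanari_2024}, the altruism is strong with respect to the payoffs of the game. Equation (\ref{rec}) shows that it spreads exactly when it raises the expected number of offspring of the actor, averaged over endowments. In a classification by lifetime reproductive success it would count as mutually beneficial \cite{West_2007}.

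Our conclusions hold for infinitely many groups, and for contributions that are proportional to endowments and are shared equally. We have not treated demographic noise, heritable wealth or other sharing rules. The laws that approach the optimum are extreme, and Eq.\ (\ref{low}) shows that substantial inequality is unavoidable if $r$ is to stay bounded in large groups. For applications such as viral co-infection, proposed in \cite{Fontanari_2024}, the results indicate that the number of genomes in a cell is not enough to predict the threshold. At a given $n$, it ranges from about $2$ to about $8n^2$ according to how the resources are divided among them.

\appendix

\section{Separate sexes}\label{app}

Simulations with equal endowments indicate that dioecy favors cooperation \cite{Fontanari_2024}. We show that the comparison is reversed for the optimal invasion threshold in large groups. As in \cite{Fontanari_2024}, each individual is male or female with probability $1/2$, independently of everything else, and single-sex groups leave no offspring. In the other groups, the father and the mother are drawn from their own sexes in proportion to fitness. Equation (\ref{rec}) remains valid if $\langle\cdot\rangle$ is conditioned on both sexes being present, and $2W_j$ is now $\pi f_j$ divided by the sum of the $f_k$ over the sex of $j$.

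Let sex $i\in\{1,2\}$ have $n_i$ members with total share $Z_i$. Put $a_i=(n_i-1)b-1\ge-1$, and $p_j=z_j/Z_i$ for $j$ of sex $i$. A lone cooperator has
\[
2W_j^+=(1-c)\,\frac{p_j+(r-1)cZ_ip_j^2}{1+a_icp_j}.
\]
Since $(r-1)Z_i-a_i=b(n-n_i)Z_i-a_i(1-Z_i)$, summing over $j$ gives
\begin{equation}\label{dio}
S(0)=-2+\Big\langle\sum_{i}\big[b(n-n_i)Z_i-a_i(1-Z_i)\big]\sum_{j\text{ of sex }i}\frac{(1-c)p_j^2}{1+a_icp_j}\Big\rangle .
\end{equation}
The inner sum lies in $[0,1]$, and $\sum_iZ_i=\sum_i(1-Z_i)=1$. The quantity being averaged is therefore at most
\[
\max_i b(n-n_i)+\max(0,-a_1,-a_2).
\]
This bound involves neither the endowments nor the cost. As $n\to\infty$, $n_i/n\to1/2$ in probability, so its mean tends to $\max(r/2,1)$, uniformly for $1<r\le4$. For fixed $r<4$ and large $n$, then, $S(0)<0$ for all laws and costs.

Conversely, give endowment $1$ to one member and $\delta$ to each of the others. For fixed $\delta$, $W_j$ is a smooth function of the contributed fractions $c\sigma_k$ near zero. As $c\to0$, $S(q)$ thus converges, uniformly in $q$, to the right-hand side of Eq.\ (\ref{dio}) at $c=0$. Now let $\delta\to0$. The term for the sex $i$ of the rich member tends to $b(n-n_i)$, whose mean is at least $bN/2=r/2$. The term for the other sex $i'$ tends to $-a_{i'}/n_{i'}\ge-b$. The limit of $S$ is therefore at least $-2+r/2-r/N$, which is positive for $r>4$ and large $n$.

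\begin{result}\label{res:5}
In the dioecious model, fix $r>1$ and let $n$ be sufficiently large. If $r<4$, the all-defectors fixed point is linearly stable for every cost $c\in(0,1)$ and every endowment law. If $r>4$, there are a cost and an endowment law for which $q_t\to1$ from every $q_0>0$.
\end{result}

\end{document}
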